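\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm,paper=a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Elementary Polynomial Precision Solutions to the\\
Alignment Research Center Matrix Completion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We give a short, self-contained proof of the running times that Angell~\cite{angell} obtained for two matrix completion problems of the Alignment Research Center.\footnote{\url{https://www.alignment.org/blog/prize-for-matrix-completion-problems/}}
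In each problem, $m$ entries of a real symmetric $n\times n$ matrix $M$ are specified. As in~\cite{angell}, these always include the diagonal.

\paragraph{Question 1 (existence of positive semidefinite completions):}
Decide whether some positive semidefinite matrix has the specified entries.

\paragraph{Question 2 (fast ``approximate squaring''):}
Given also $A\in\RR^{n\times n}$ with $M=AA^T$, produce a positive semidefinite matrix with the specified entries.

\bigskip
The original challenge asks for time $\tilde O(nm)$. Allowing polynomial dependence on the precision $\varepsilon$, Angell answers Question~1 in time $\tilde O(\min\{nm/\varepsilon,m/\varepsilon^{3/2}\})$. His time for Question~2 is $\tilde O(\min\{nm/\varepsilon^2,m/\varepsilon^{5/2}\})$, plus $\tilde O(n^2/\varepsilon^2)$ to form the answer or $\tilde O(n\sqrt m/\varepsilon^2)$ to sketch it.
His proof uses a spectral bundle method. It imports the convergence theory of proximal bundle methods~\cite{diaz} and the analysis of the randomized Lanczos method~\cite{kw}.

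We prove all of these bounds, with $5/4$ in place of the exponent $3/2$, without solving any optimization subproblem or computing any eigenvector.
The algorithm adds up rank-one matrices, each of which only has to pass a sign test. The number of iterations follows from expanding one square, and the sign test is Gram--Schmidt orthogonalization for an indefinite form.
We also show that Question~2 has a still shorter and faster solution if one reads $A$: sample its columns.

The ingredients are classical, and our contribution is the short route through them.
The closest earlier algorithms are Hazan's conditional gradient method~\cite{hazan} and Kalantari's triangle algorithm~\cite{kalantari}, which also build a semidefinite matrix from rank-one terms. The exponents we obtain without reading $A$ can also be derived from Hazan's method together with~\cite{kw}.
Compared with those methods, we dispense with step sizes, line searches and the eigenvalue routine, together with the theorems needed to analyze them. No proof below depends on a cited result.

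\section{Semidefinite formulation and precision}

Write $\Sym^n$ for the real symmetric $n\times n$ matrices. Inner products and norms are Euclidean for vectors and Frobenius for matrices.
Let $\Omega$ be the set of specified positions and their transposes, so $n\le m\le|\Omega|\le 2m$. Let $X_\Omega$ be $X$ with its entries outside $\Omega$ replaced by zero. The input determines $M_\Omega$ and $\tau:=\tr M$.

Following~\cite{angell}, define $\cA:\Sym^n\to\RR^m$ by $(\cA X)_\ell=2X_{ij}$, where $(i,j)$ is the $\ell$th specified position, and put $b=\cA M_\Omega$. The instance is \emph{feasible} if $\cA X=b$ for some $X\succeq0$. For every $X\in\Sym^n$,
\begin{equation}\label{eq:norms}
\|\cA X-b\|\le 2\|X_\Omega-M_\Omega\|.
\end{equation}
The range of the adjoint $\cA^*$ consists of the symmetric matrices supported on $\Omega$.

Precision $\varepsilon$ in Question~2 means $\|\cA X-b\|\le\varepsilon$. For Question~1, fix $\alpha>\max\{\tau,0\}$ and $\rho>0$, and define the penalized dual objective and its proximal gap at the origin by
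\[
f(y):=\alpha\max\{\lambda_{\max}(-\cA^*y),0\}+\langle b,y\rangle,
\qquad
\Delta:=-\min_{y\in\RR^m}\Bigl(f(y)+\frac\rho2\|y\|^2\Bigr).
\]
The algorithm of~\cite{angell} either finds $y$ with $f(y)<0$, which certifies infeasibility, or establishes $\Delta\le\varepsilon$. We prove the same alternative.

In~\cite{angell}, the second outcome is then restated as $f(y_\star)\ge-O(\varepsilon)$ for a minimizer $y_\star$, with $\lambda=\rho\|y_\star\|^2/|f(y_\star)|$ absorbed into the constant. This wording needs care: $f$ is positively homogeneous, so it has no minimizer once it takes a negative value. The inequality itself does follow from $\Delta\le\varepsilon$, for \emph{every} $y_\star$ with $f(y_\star)<0$. Indeed, substituting $y=y_\star/\lambda$ in the definition of $\Delta$ gives $f(y_\star)\ge-2\lambda\varepsilon$. Nothing is therefore lost by working with $\Delta$.

We count exact real arithmetic operations, including square roots and uniform random draws. As in~\cite{angell}, $\rho$ and the scale of the data, here $\tau$, are treated as constants in $O(\cdot)$; the proofs give the dependence on both. The notation $\tilde O(\cdot)$ also hides logarithms of $n$, $1/\varepsilon$ and $1/\eta$, where $\eta$ is the failure probability.

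\begin{theorem}\label{thm:main}
For $\varepsilon,\eta\in(0,1)$, there are randomized algorithms with the following guarantees.
\begin{enumerate}
\item[(a)] In time $\tilde O(\min\{nm/\varepsilon,m/\varepsilon^{5/4}\})$, the first either accepts or returns a vector $y$. It accepts only if $\Delta\le\varepsilon$, and the probability that it returns a $y$ with $f(y)\ge0$ is at most $\eta$. A feasible instance is accepted with probability at least $1-\eta$.
\item[(b)] On a feasible instance, the second finds, with probability at least $1-\eta$, a factored matrix $X\succeq0$ with $\|\cA X-b\|\le\varepsilon$. It reads only the specified entries and takes time $\tilde O(\min\{nm/\varepsilon^2,m/\varepsilon^{5/2}\})$. Forming $X$ adds $O(n^2/\varepsilon^2)$ time. Forming instead a Nystr\"om sketch with $O(\sqrt m)$ columns adds $O(n\sqrt m/\varepsilon^2)$ time, and the whole computation then needs $O(n\sqrt m)$ space.
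\end{enumerate}
\end{theorem}

\section{Perceptron method}

Call $Z\in\Sym^n$ a \emph{certificate} if it is supported on $\Omega$, $Z\succeq0$, and $\langle Z,M_\Omega\rangle<0$. From a certificate we read off, in $O(m)$ time, a vector $y$ with $\cA^*y=Z$. It satisfies $f(y)=\langle b,y\rangle=\langle Z,M_\Omega\rangle<0$.

Two cases need no iteration. If $M_\Omega=0$, then $X=0$ is a completion. Otherwise, if $\|M_\Omega\|>\tau$, then $\|M_\Omega\|I-M_\Omega$ is a certificate. From now on we therefore assume $0<\|M_\Omega\|\le\tau$ and put
\[
B:=M_\Omega/\tau,\qquad\text{so that}\qquad \tr B=1,\quad \|B\|\le1.
\]

A \emph{sign test} on $Z\in\Sym^n$ either returns a unit vector $v$ with $v^T(Z-I)v\le0$, or gives up. In Section~\ref{sec:test} we construct one that rarely gives up unless $Z\succeq0$. It is the only subroutine of Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
\caption{Perceptron for positive semidefinite completion, with $T$ iterations}\label{alg:main}
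\begin{algorithmic}[1]
\STATE $Y_0\gets0$
\FOR{$t=0,\dots,T-1$}
\STATE $Z_t\gets Y_t-(\langle Y_t,B\rangle+1)I$
\STATE run the sign test on $Z_t$ to get $v_{t+1}$; if it gives up, stop and return $Z_t$
\STATE $Y_{t+1}\gets Y_t+(v_{t+1}v_{t+1}^T)_\Omega-B$
\ENDFOR
\STATE return $v_1,\dots,v_T$
\end{algorithmic}
\end{algorithm}

The update is that of the perceptron, whose use for conic systems is studied in~\cite{belloni}. It is also Welling's herding update~\cite{welling}, with maximization relaxed to a sign condition as in~\cite{gelfand}. Bach, Lacoste-Julien and Obozinski~\cite{bach} identified herding as a conditional gradient method.

\section{Deciding whether a completion exists}

We first interpret the two ways in which the algorithm can stop. Every $Y_t$ is supported on $\Omega$, and so is every $Z_t$, since $\Omega$ contains the diagonal. Also $\langle Z_t,B\rangle=-1$, since $\tr B=1$. Hence a returned $Z_t$ is a certificate provided that it is positive semidefinite. For the other outcome we use weak duality.

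\begin{fact}\label{fact:dual}
If $X\succeq0$ and $\tr X=\tau$, then $f(y)\ge\langle b-\cA X,y\rangle$ for all $y$, and $\Delta\le\|\cA X-b\|^2/(2\rho)$. In particular, $f\ge0$ on a feasible instance.
\end{fact}
\begin{proof}
The first inequality holds because $\langle-\cA^*y,X\rangle\le\tau\lambda_{\max}(-\cA^*y)$ and $0\le\tau<\alpha$. For the second, add $\frac\rho2\|y\|^2$ to both sides of the first and minimize over $y$.
\end{proof}

The following lemma is the whole convergence analysis. Its proof is Novikoff's argument for the perceptron~\cite{novikoff}.

\begin{lemma}\label{lem:square}
After $t\ge1$ completed iterations, $\|Y_t\|^2\le8t$. The matrix $X_t:=\frac\tau t\sum_{s=1}^tv_sv_s^T$ is positive semidefinite, has trace $\tau$, and satisfies $\|\cA X_t-b\|^2\le32\tau^2/t$.
\end{lemma}
\begin{proof}
For $0\le s<t$, write $v=v_{s+1}$ and $D=(vv^T)_\Omega-B$. Then $\|D\|\le2$, and the sign test gives
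\[
\langle Y_s,D\rangle=v^TY_sv-\langle Y_s,B\rangle=v^TZ_sv+1\le2.
\]
Therefore
\[
\|Y_{s+1}\|^2=\|Y_s\|^2+2\langle Y_s,D\rangle+\|D\|^2\le\|Y_s\|^2+8,
\]
and $\|Y_t\|^2\le8t$. Since $(X_t)_\Omega-M_\Omega=\tau Y_t/t$, the residual bound follows from~\eqref{eq:norms}.
\end{proof}

Together these give
\begin{equation}\label{eq:gap}
\Delta\le\frac{16\tau^2}{\rho t}
\end{equation}
after $t$ completed iterations. This holds whether or not the instance is feasible, so it also bounds the degree of infeasibility when the algorithm stops early.

\subsection{Cost of an iteration}\label{sec:test}

It remains to construct the sign test. Royer, O'Neill and Wright~\cite[Theorem~1]{royer} showed that conjugate gradients on a shifted matrix, from a random start, performs this task. We give a direct proof for a variant of their procedure. The three-term recurrence goes back to~\cite{lanczos,hestenes}, and Chebyshev polynomials are the usual tool for such estimates, as in~\cite{kw}.

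\begin{lemma}\label{lem:test}
Let $Z\preceq LI$ with $L\ge1$, let $\gamma\in(0,1)$, and put $k=\lceil\sqrt L\ln(2nL/\gamma)\rceil$. There is a sign test that takes at most $\min\{n,k\}+1$ steps, each consisting of one product of $Z$ with a vector and $O(n)$ further operations, and that stores $O(1)$ vectors. If $Z\not\succeq0$, it gives up with probability at most $\gamma$.
\end{lemma}
\begin{proof}
Put $H=Z-I$ and $[x,z]=x^THz$. Draw $g$ uniformly from $[-1,1]^n$. Starting from $p_0=g$, and for as long as $j<k$ and $[p_j,p_j]>0$, take the Gram--Schmidt step
\begin{equation}\label{eq:gs}
p_{j+1}=Hp_j-\sum_{i=0}^{j}\frac{[Hp_j,p_i]}{[p_i,p_i]}\,p_i .
\end{equation}
If the last vector $p$ is nonzero and $[p,p]\le0$, return $p/\|p\|$. Otherwise give up.
By induction, the $p_j$ are pairwise orthogonal for $[\cdot,\cdot]$, and $p_0,\dots,p_j$ span $K_j:=\spn\{g,Hg,\dots,H^jg\}$. Put $K_{-1}=\{0\}$.

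\emph{Cost.} For $i\le j-2$ we have $Hp_i\in K_{j-1}$, so $[Hp_j,p_i]=[p_j,Hp_i]=0$. Only the last two terms of the sum in~\eqref{eq:gs} remain. As $[Hp_j,p_i]=\langle Hp_j,Hp_i\rangle$, the only new product a step needs is $Hp_j$. The vectors before the last are orthogonal and have $[p_i,p_i]>0$. They are thus linearly independent, so there are at most $\min\{n,k\}$ of them.

\emph{If the test gives up, then $[x,x]\ge0$ on $K_k$.} Either it reached $p_k$ with all $[p_i,p_i]>0$, or it stopped at $p_j=0$. In the second case $K_j=K_{j-1}$, so this space contains $g$, is invariant under $H$, and equals $K_k$. In both cases $K_k$ is spanned by orthogonal vectors with $[p_i,p_i]>0$.

\emph{If $Z\not\succeq0$, this is unlikely.} Now $H$ has a unit eigenvector $u$ with eigenvalue $\mu<-1$. Some coordinate has $|u_i|\ge1/\sqrt n$. Given the other coordinates of $g$, the number $\langle g,u\rangle$ is uniform on an interval of length at least $2/\sqrt n$. So $\langle g,u\rangle^2\ge\gamma^2/n$ with probability at least $1-\gamma$. Assume this inequality, and consider
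\[
x=C_k(I-H/L)\,g\in K_k,
\]
where $C_k$ is the Chebyshev polynomial of degree $k$: $C_k(\cos\theta)=\cos k\theta$ and $C_k(\cosh\theta)=\cosh k\theta$. Since $1-\mu/L>1+1/L\ge\cosh(1/\sqrt L)$, we have
\[
C_k(1-\mu/L)\ge\cosh(k/\sqrt L)>nL/\gamma .
\]
Expand $[x,x]$ in an orthonormal eigenbasis of $H$ containing $u$. The nonnegative eigenvalues lie in $[0,L]$ and $|C_k|\le1$ on $[0,1]$, so they contribute at most $L\|g\|^2\le Ln$. Keeping only $\mu$ among the negative eigenvalues gives
\[
[x,x]<Ln-\Bigl(\frac{nL}{\gamma}\Bigr)^2\frac{\gamma^2}{n}\le0 .
\]
Hence the test does not give up.
\end{proof}

By Lemma~\ref{lem:square}, every matrix tested in Algorithm~\ref{alg:main} satisfies $Z_t\preceq2\|Y_t\|I\preceq6\sqrt T\,I$. We apply Lemma~\ref{lem:test} with $L=6\sqrt T$, $\gamma=\eta/T$ and a fresh $g$ in each iteration. By a union bound, the probability of returning a $Z_t$ that is not a certificate is at most $\eta$. A product with $Z_t$ and an update of $Y_t$ or $Z_t$ each cost $O(m)$. The algorithm therefore needs $O(m)$ space apart from its output, and its running time is
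\begin{equation}\label{eq:time}
O\bigl(Tm\min\{n,\;T^{1/4}\log(2nT/\eta)\}\bigr).
\end{equation}
A feasible instance has no certificate, by Fact~\ref{fact:dual}. On such an instance all $T$ iterations are thus completed with probability at least $1-\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $T=\lceil16\tau^2/(\rho\varepsilon)\rceil$. If all iterations are completed, accept; then $\Delta\le\varepsilon$ by~\eqref{eq:gap}. Otherwise return $y$ with $\cA^*y=Z_t$. The probability bounds were just proved, and~\eqref{eq:time} becomes $\tilde O(\min\{nm/\varepsilon,m/\varepsilon^{5/4}\})$.
\end{proof}

\section{Approximate squaring}

Question~2 needs only a longer run of the same algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $T=\lceil32\tau^2/\varepsilon^2\rceil$. With probability at least $1-\eta$, the algorithm returns the factors $v_1,\dots,v_T$ of $X=X_T$, and $\|\cA X-b\|\le\varepsilon$ by Lemma~\ref{lem:square}. The time~\eqref{eq:time} becomes $\tilde O(\min\{nm/\varepsilon^2,m/\varepsilon^{5/2}\})$.

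Summing the rank-one terms of $X$ costs $O(n^2T)$. A Nystr\"om sketch~\cite{tropp} is the product $X\Psi$ with a test matrix $\Psi\in\RR^{n\times r}$ drawn in advance, here with $r=O(\sqrt m)$. We accumulate it by adding $\frac\tau Tv_t(v_t^T\Psi)$ and then discarding $v_t$. This takes $O(n\sqrt m\,T)$ time in total and $O(m+n\sqrt m)=O(n\sqrt m)$ space.
\end{proof}

As in~\cite{angell}, the residual bound concerns the matrix that is sketched, not a low-rank approximation recovered from the sketch. Keeping the vectors $v_t$ represents that matrix exactly and takes no extra time.

This completes the proof of Theorem~\ref{thm:main}. Neither it nor the proof in~\cite{angell} reads the matrix $A$ supplied in Question~2. Reading $A$ gives a second solution, independent of everything after~\eqref{eq:norms}. It is the length-squared sampling of~\cite{frieze,drineas}, and the known diagonal lets us sample without scanning all of $A$.

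\begin{lemma}\label{lem:sample}
Given $A\ne0$ and the diagonal of $M=AA^T$, one can draw in time $O(nT)$ unit vectors $v_1,\dots,v_T$ such that $X=\frac\tau T\sum_tv_tv_t^T$ satisfies $\EE\|X-M\|^2\le\tau^2/T$.
\end{lemma}
\begin{proof}
Choose a row $i$ with probability $M_{ii}/\tau$, and then a column $j$ with probability $A_{ij}^2/M_{ii}$. Put $v=a_j/\|a_j\|$, where $a_j$ is the $j$th column of $A$. This takes $O(n)$ time and selects $j$ with probability $\|a_j\|^2/\tau$. Hence $\EE[\tau vv^T]=\sum_ja_ja_j^T=M$, while $\|\tau vv^T\|=\tau$. The average of $T$ independent copies has $\EE\|X-M\|^2=(\tau^2-\|M\|^2)/T$.
\end{proof}

Take $T=\lceil32\tau^2/\varepsilon^2\rceil$ again. By~\eqref{eq:norms} and Markov's inequality, $\|\cA X-b\|\le\varepsilon$ with probability at least $7/8$. This can be checked in $O(mT)$ time, so $O(\log(2/\eta))$ attempts reduce the failure probability to $\eta$. Question~2 is therefore solved in time $\tilde O(m/\varepsilon^2)$ in factored form, $\tilde O(n\sqrt m/\varepsilon^2)$ with a sketch, and $\tilde O(n^2/\varepsilon^2)$ with $X$ written out.

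\end{document}
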